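# A SHORT PROOF OF ANDREWS' GENERIC UNIFORM LAWS OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

This note reproves the six theorems of Andrews [2] under their original assumptions. On a totally bounded parameter space, these theorems upgrade pointwise convergence to uniform convergence, given an equicontinuity or Lipschitz condition. The main target is the uniform law of large numbers under domination and termwise stochastic equicontinuity, whose strong form also assumes a strong law for the oscillations of the summands.

The proof of this law (1) obtains the weak and strong forms from a single inequality, (2) does not pass through stochastic equicontinuity or its strong version, and (3) handles all of the primitive conditions with one truncation. For the two abstract convergence theorems, whose known proofs are only a few lines long, the argument is a rearrangement of the known one.

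## 1. INTRODUCTION

Andrews [2] gives two abstract uniform convergence theorems (his Theorems 1 and 2) and deduces from them uniform laws of large numbers (LLN's) for dependent, heterogeneous observations. The LLN's assume either a Lipschitz condition (his Theorem 3) or domination and termwise stochastic equicontinuity, TSE (his Theorems 4–6). I take the TSE law as the main result. It contains the paper's new primitive conditions and accounts for most of its proofs, whereas Theorem 1, as Andrews notes, is close to a result of Newey [9] and contained in one of Pollard [10]. Theorems 1–3 are proved here as well, and no result of [2] is assumed.

There are three simplifications. First, the strong law is proved path by path. Andrews introduces the tail suprema of the centered averages, proves that they are finite, and proves that they are stochastically equicontinuous. He then applies his theorem on convergence in probability to them and translates the conclusion back to almost sure (a.s.) convergence. Here these steps are replaced by taking the upper limit in one inequality, (3.2) below.

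Second, the weak law follows by taking a truncated expectation in the same inequality. The Lipschitz laws follow too, because the inequality accepts any upper bound for the oscillations of the summands. Andrews' conditions SE-1 and SSE-1 and his Lemmas 1, 2, and 5 are not needed.

Third, the primitive conditions are used directly to bound the mean oscillation. For his condition TSE-2, Andrews converts a moment bound into a probability bound (his (3.5)) and then converts that back into a moment bound (his (3.1)). Inequality (3.4) below avoids this round trip.

The ingredients are not new. The use of a finite net goes back to the Arzelà–Ascoli theorem, and $E\min(|X|,1)$ is a classical gauge of convergence in probability. Applying an LLN to bounds on the summands is the bracketing idea of Blum [3] and DeHardt [5]; versions appear in Jennrich [8], Andrews [1], Pötscher and Prucha [11], and Delyon and Portier [6, Appendix B.2]. The truncation is that of Vitali's convergence theorem, and the exceptional sets used with it come from Andrews' Lemmas 3 and 4. Most importantly, a form of (3.2) is displayed in the proof of Andrews' Lemma 5, where it serves only to check that the tail suprema are finite. The observation here is that it already yields the uniform laws.

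The closest later work that I know is Pötscher and Prucha [12], who derive uniform LLN's from a systematic comparison of equicontinuity concepts. See also Davidson [4, Chapter 21] for a textbook account and Jenish and Prucha [7] for random fields. As far as I know, these treatments also reach the LLN's through an abstract uniform convergence theorem.

Two limits of the claim should be stated plainly. For Theorems 1 and 2 taken alone, I have not found a proof that is essentially simpler than Andrews'; the gain is in Theorems 3–6. Also, my comparison with [2] is line by line, but my comparison with [4], [7], and [12] is not.

Section 2 treats general random functions. Section 3 treats LLN's and uses neither theorem of Section 2.

## 2. UNIFORM CONVERGENCE OF RANDOM FUNCTIONS

Let $(\Theta,d)$ be a nonempty metric space. Let $G_n(\theta)$, for $\theta\in\Theta$ and $n\ge1$, be real random variables on a common probability space. For $f:\Theta\to R$ and $\delta>0$, write

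$$\|f\|=\sup_{\theta\in\Theta}|f(\theta)|,\qquad w_\delta f=\sup_{d(\theta,\theta')\le\delta}|f(\theta)-f(\theta')|.$$

Either quantity may be infinite. As in [2], the suprema of random functions that occur are taken to be measurable. Unlabeled limits refer to $n\to\infty$, and $x\wedge1=\min(x,1)$.

DEFINITION. *Random functions $\{f_n\}$ are stochastically equicontinuous if each $\epsilon>0$ admits a $\delta>0$ with $\limsup P(w_\delta f_n>\epsilon)<\epsilon$.*

The labels below are those of [2]. Put $H_n(\theta)=\sup_{m\ge n}|G_m(\theta)|$.

**Assumption BD.** For each $\delta>0$, there is a finite set $F_\delta\subset\Theta$ such that every point of $\Theta$ is within distance $\delta$ of a point of $F_\delta$.

**Assumption P-WCON (P-SCON).** For each $\theta$, $G_n(\theta)\to0$ in probability (a.s.).

**Assumption SE.** $\{G_n\}$ is stochastically equicontinuous.

**Assumption SSE.** With probability one, $H_1$ is finite on all of $\Theta$; and $\{H_n\}$ is stochastically equicontinuous.

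**Property U-WCON (U-SCON).** $\|G_n\|\to0$ in probability (a.s.).

Under BD, comparing each $\theta$ with a nearest point of $F_\delta$ gives

$$\|f\|\le\sum_{\tau\in F_\delta}|f(\tau)|+w_\delta f.\tag{2.1}$$

For a sequence of $[0,\infty]$-valued random variables, define

$$\rho(X_n)=\limsup E(X_n\wedge1).$$

This functional is monotone and subadditive because $x\mapsto x\wedge1$ is. For $0<\epsilon\le1$, the bounds $\epsilon1(x>\epsilon)\le x\wedge1\le\epsilon+1(x>\epsilon)$ give

$$\epsilon\limsup P(X_n>\epsilon)\le\rho(X_n)\le\epsilon+\limsup P(X_n>\epsilon).\tag{2.2}$$

In particular, $\rho(X_n)=0$ if and only if $X_n\to0$ in probability.

THEOREM 1 ([2, Theorem 1]). *(a) BD, P-WCON, & SE ⇒ U-WCON. (b) U-WCON ⇒ P-WCON & SE.*

*Comment.* Part (a) fails on every space that violates BD. Such a space contains points $\theta_1,\theta_2,\ldots$ at mutual distances at least $2r$, for some $r>0$. The nonrandom functions $G_n(\theta)=\max(r-d(\theta,\theta_n),0)$ are 1-Lipschitz, at most one of them is nonzero at any given $\theta$, and $\|G_n\|=r$.

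**Proof of Theorem 1.** (a) Fix $\epsilon\in(0,1]$ and the $\delta$ that SE provides. Apply $\rho$ to (2.1) with $f=G_n$. The finite sum contributes nothing, so (2.2) gives

$$\rho(\|G_n\|)\le\rho(w_\delta G_n)\le2\epsilon.$$

Let $\epsilon\to0$.

(b) Both $|G_n(\theta)|$ and $\frac12w_\delta G_n$ are at most $\|G_n\|$. ∎

THEOREM 2 ([2, Theorem 2]). *(a) BD, P-SCON, & SSE ⇒ U-SCON. (b) U-SCON ⇒ P-SCON & SSE.*

**Proof of Theorem 2.** Interchanging suprema shows that $\|H_n\|=\sup_{m\ge n}\|G_m\|$, which decreases to $L=\limsup\|G_n\|$.

(a) By P-SCON, $H_n(\theta)\to0$ a.s. for each $\theta$. Theorem 1(a), applied to $H_n$ off the null set in SSE, gives $E(L\wedge1)\le\rho(\|H_n\|)=0$.

(b) On the event $\{L=0\}$, every sequence $G_n(\theta)$ tends to zero and hence is bounded. On the same event, $w_\delta H_n\le2\|H_n\|\to0$. ∎

## 3. UNIFORM LAWS OF LARGE NUMBERS

### 3.1. Preliminaries

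Let $Z_1,Z_2,\ldots$ be random elements of a measurable space $\mathcal Z$. Let $q_t(z,\theta)$ be real and measurable in $z$, with each $q_t(Z_t,\theta)$ integrable. From now on,

$$\hat Q_n(\theta)=\frac1n\sum_{t=1}^nq_t(Z_t,\theta),\qquad Q_n(\theta)=E\hat Q_n(\theta),\qquad G_n=\hat Q_n-Q_n.$$

For this $G_n$, the conditions P-WCON, P-SCON, U-WCON, and U-SCON are called **P-WLLN**, **P-SLLN**, **U-WLLN**, and **U-SLLN**. The theorems also assert one of the following properties.

**Property CTY.** $\sup_nw_\delta Q_n\to0$ as $\delta\to0$.

**Property ACTY.** $\limsup_nw_\delta Q_n\to0$ as $\delta\to0$.

The oscillation of the $t$th summand is $Y_{t\delta}=w_\delta q_t(Z_t,\cdot)$. For sequences of nonnegative random variables $V_t$ and events $A_t$, write

$$\bar V_n=\frac1n\sum_{t=1}^nV_t,\qquad\bar E[V_t]=\limsup E\bar V_n,\qquad\bar P(A_t)=\bar E[1(A_t)].$$

The functional $\bar E$ is monotone, subadditive, and positively homogeneous. If $\bar E[V_t]<\infty$, then every $V_t$ is integrable. Say that $\{V_t\}$ *obeys the strong law* if $\bar V_n-E\bar V_n\to0$ a.s.

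LEMMA 1. *Assume BD and fix $\delta>0$. Suppose that $Y_{t\delta}\le V_t$ a.s. for each $t$ and that $v=\bar E[V_t]<\infty$. Then:*

*(a) $w_\delta Q_n\le E\bar V_n$ for all $n$.*

*(b) Under P-WLLN, $\rho(\|G_n\|)\le2v$.*

*(c) Under P-SLLN, if $\{V_t\}$ obeys the strong law, then $\limsup\|G_n\|\le2v$ a.s.*

**Proof of Lemma 1.** Outside one null set,

$$|\hat Q_n(\theta)-\hat Q_n(\theta')|\le\bar V_n\quad\text{for all }n\text{ and all }\theta,\theta'\text{ with }d(\theta,\theta')\le\delta.\tag{3.1}$$

Taking expectations gives (a). Inserting (3.1) and (a) into (2.1) gives

$$\|G_n\|\le\sum_{\tau\in F_\delta}|G_n(\tau)|+\bar V_n+E\bar V_n\quad\text{a.s.}\tag{3.2}$$

For (b), apply $\rho$: the finite sum contributes zero, and each other term contributes at most $v$. For (c), take the upper limit: almost surely, the finite sum tends to zero and each other term has upper limit $v$. ∎

It remains only to find bounds $V_t$ for which $v$ is small.

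### 3.2. Uniform LLN's via Lipschitz Bounds

**Assumption W-LIP.** There are measurable functions $B_t\ge0$ and a nonrandom function $h\ge0$, with $h(y)\to0$ as $y\downarrow0$, such that:

(a) For each $t$, with probability one, $|q_t(Z_t,\theta)-q_t(Z_t,\theta')|\le B_t(Z_t)h(d(\theta,\theta'))$ for all $\theta,\theta'$.

(b) $b=\sup_nn^{-1}\sum_{t\le n}EB_t(Z_t)<\infty$.

**Assumption S-LIP.** W-LIP holds, and $\{B_t(Z_t)\}$ obeys the strong law.

THEOREM 3 ([2, Theorem 3]). *(a) BD, P-WLLN, & W-LIP ⇒ U-WLLN & CTY. (b) BD, P-SLLN, & S-LIP ⇒ U-SLLN & CTY.*

**Proof of Theorem 3.** Let $h^*(\delta)=\sup_{0<y\le\delta}h(y)$, which tends to zero with $\delta$. For small $\delta$, Lemma 1 applies to $V_t=h^*(\delta)B_t(Z_t)$, and $\sup_nE\bar V_n\le bh^*(\delta)$. Under S-LIP, $\{V_t\}$ obeys the strong law. Let $\delta\to0$ along a sequence. ∎

### 3.3. Weak and Strong Uniform LLN's via Termwise Conditions

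**Assumption DM.** There are measurable functions $d_t$ with $d_t(z)\ge\|q_t(z,\cdot)\|$ for all $z$, such that $D_t=d_t(Z_t)$ satisfies $\bar E[D_t1(D_t>M)]\to0$ as $M\to\infty$.

**Assumption P-SLLN2.** For some positive sequence $\delta_j\to0$, each sequence $\{Y_{t\delta_j}:t\ge1\}$ obeys the strong law.

**Assumption TSE.** For each $\epsilon>0$, $\bar P(Y_{t\delta}>\epsilon)\to0$ as $\delta\to0$.

**Assumption TSE-1.**

(a) For each $z$, $\sup_tw_\delta q_t(z,\cdot)\to0$ as $\delta\to0$.

(b) Whenever measurable sets $N_m\subset\mathcal Z$ decrease to the empty set, $\bar P(Z_t\in N_m)\to0$ as $m\to\infty$.

**Assumption TSE-2.** $q_t(z,\theta)=\sum_{k=1}^Kr_{kt}(z)s_{kt}(z,\theta)$, with all factors measurable in $z$, and there are measurable sets $C_j\subset\mathcal Z$ such that:

(a) For each $j$, $\eta_j(\delta)=\sup_{k,t}\sup_{z\in C_j}w_\delta s_{kt}(z,\cdot)\to0$ as $\delta\to0$.

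(b) $\sup_nn^{-1}\sum_{t\le n}P(Z_t\notin C_j)\to0$ as $j\to\infty$.

(c) $c=\sup_nn^{-1}\sum_{t\le n}\sum_kE|r_{kt}(Z_t)|<\infty$.

Andrews lists five further conditions. Each is stated here with the reason that it is a special case of TSE-1 or TSE-2.

- **TSE-1A:** TSE-1(a) holds, and the $Z_t$ have densities $f_t$ with respect to a $\sigma$-finite measure $\mu$ for which $g=\sup_nn^{-1}\sum_{t\le n}f_t$ is integrable. Then $\bar P(Z_t\in N_m)\le\int_{N_m}g\,d\mu\to0$.
- **TSE-1B:** TSE-1(a) holds, and $n^{-1}\sum_{t\le n}P(Z_t\in N)\to\mu(N)$ for all measurable $N$, where $\mu$ is a probability measure. Then $\bar P(Z_t\in N_m)=\mu(N_m)\to0$.
- **TSE-1C:** TSE-1(a) holds, and the $Z_t$ have a common distribution. This is a case of TSE-1B.
- **TSE-1D:** $\Theta$ is compact, the $Z_t$ have a common distribution, and $q_t=q$ is continuous in $\theta$ for each $z$. Uniform continuity makes this a case of TSE-1C.
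- **TSE-2A:** As TSE-2, except that (a) is replaced by compactness of $\Theta$ and of each $C_j$, together with equicontinuity of $\{s_{kt}\}$ at each point of $\mathcal Z\times\Theta$ (for a given topology on $\mathcal Z$). To recover (a), fix $\eta>0$. Cover $C_j\times\Theta$ by finitely many open sets $U_i\times\{d(\cdot,\theta_i)<a_i\}$ such that every $s_{kt}$ varies by at most $\eta$ on $U_i\times\{d(\cdot,\theta_i)<2a_i\}$. Then $\eta_j(\min_ia_i)\le\eta$.

A *TSE condition* means TSE, TSE-1, TSE-2, any of these five special cases, or W-LIP.

THEOREM 4 ([2, Theorems 4–6]). *Assume BD, DM, and any one TSE condition. Then ACTY holds, and:*

*(a) P-WLLN ⇒ U-WLLN.*

*(b) P-SLLN & P-SLLN2 ⇒ U-SLLN.*

*Comments.* 1. Part (a) contains Andrews' Theorems 4 and 5, and part (b) is his Theorem 6. The proof of (b) takes nothing from Section 2 except the triangle inequality (2.1).

2. Andrews' Lemma 5, which derives SSE from the assumptions of (b), is now a consequence of the theorem: combine (b) with Theorem 2(b).

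**Proof of Theorem 4.** It suffices to show that

$$\lim_{\delta\to0}\bar E[Y_{t\delta}]=0.\tag{3.3}$$

Indeed, Lemma 1 with $V_t=Y_{t\delta}$ then gives all three conclusions on letting $\delta\to0$, along $\{\delta_j\}$ in the case of (b).

The limit in (3.3) exists by monotonicity. Since $Y_{t\delta}\le2D_t$, any events $A_t$ and any $M>0$ satisfy

$$Y_{t\delta}\le Y_{t\delta}1(A_t^c)+2M\,1(A_t)+2D_t1(D_t>M).\tag{3.4}$$

Given $\epsilon>0$, each TSE condition supplies $\delta>0$ and events $A_t$ with $\bar P(A_t)\le\epsilon$ and $\bar E[Y_{t\delta}1(A_t^c)]\le\epsilon$:

- Under TSE, take $A_t=\{Y_{t\delta}>\epsilon\}$ with $\delta$ small.
- Under TSE-1, the sets $N_m=\{z:\sup_tw_{1/m}q_t(z,\cdot)>\epsilon\}$ decrease to the empty set. Take $A_t=\{Z_t\in N_m\}$ and $\delta=1/m$ with $m$ large. (Each $N_m$ is measurable: by BD, the set of pairs with $d(\theta,\theta')\le1/m$ has a countable dense subset, and by continuity the supremum may be restricted to it.)
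- Under TSE-2, take $A_t=\{Z_t\notin C_j\}$ with $j$ large. Off $A_t$, one has $Y_{t\delta}\le\eta_j(\delta)\sum_k|r_{kt}(Z_t)|$. Choose $\delta$ small enough that $\eta_j(\delta)\le\epsilon/(1+c)$.
- Under W-LIP, take $A_t$ empty and $\delta$ small enough that $h^*(\delta)\le\epsilon/(1+b)$.

Applying $\bar E$ to (3.4) therefore gives

$$\lim_{\delta\to0}\bar E[Y_{t\delta}]\le(1+2M)\epsilon+2\bar E[D_t1(D_t>M)].$$

Let $\epsilon\to0$ and then $M\to\infty$. By DM, this proves (3.3). ∎
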